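# On the leading eigenvector of Tyler's shape estimator under weak identifiability: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit a theorem of Paindaveine and Verdebout on the leading eigenvector of Tyler's estimator of shape. The observations are elliptical in fixed dimension, with a known center that carries no mass, and their shape matrix has a single spike that may vanish as the sample size $n$ grows. The theorem gives the limiting law of the eigenvector in four regimes: the spike is fixed, or it vanishes more slowly than, exactly at, or faster than the rate $1/\sqrt n$. We give a short and self-contained proof. It rests on an exact rewriting of Tyler's equation, in which the error of the inverse estimator solves a linear equation with nonnegative terms. One inner product then gives root-$n$ consistency, and the same equation gives asymptotic normality. All four regimes follow by writing the estimator of the principal direction as the leading eigenvector of a rank-one matrix plus a bounded noise. Beyond the existence of the estimator, no earlier result on it is used.

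## 1 Introduction

Principal Component Analysis for heavy-tailed data is commonly carried out in the elliptical model. A centered random $p$-vector is elliptical if it has characteristic function

$$\mathbf t\mapsto\phi(\mathbf t'\boldsymbol\Sigma\mathbf t),\tag{1}$$

where $\phi$ is called the characteristic generator and $\boldsymbol\Sigma$ is symmetric and positive definite. The principal directions are the eigenvectors of $\boldsymbol\Sigma$, or equivalently of the shape matrix $\boldsymbol\Sigma/(\det\boldsymbol\Sigma)^{1/p}$. Their estimation for a fixed $\boldsymbol\Sigma$ is classical [1, 13]. When eigenvalues merge as the sample size grows, [14] obtained the limiting law of the sample eigenvalues, [8, 9] studied tests for the first principal direction, and [12] recently treated a Gaussian regression model. This note concerns the work of Paindaveine and Verdebout [10], who estimated the first principal direction by means of Tyler's estimator of shape [15].

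We keep their framework. The dimension $p\ge2$ is fixed. For each $n$, the observations $\mathbf X_{n1},\dots,\mathbf X_{nn}$ are independent and follow (1), with an arbitrary generator $\phi_n$ such that $\mathbf X_{n1}\ne\mathbf 0$ almost surely, and with scatter matrix

$$\boldsymbol\Sigma_n=\mathbf I_p+a_n\boldsymbol\theta_1\boldsymbol\theta_1',\qquad a_n:=\delta_n\xi.\tag{2}$$

Here $\boldsymbol\theta_1$ is a unit vector, $\xi>0$, and $(\delta_n)$ is a bounded positive sequence. The two distinct eigenvalues of the shape matrix have ratio $1+a_n$, so $\boldsymbol\theta_1$ is only *weakly identifiable* if $\delta_n\to0$. The main result of [10], which is Theorem 1 below, gives the limiting law of the estimator of $\boldsymbol\theta_1$ in four regimes for $(\delta_n)$.

The only earlier proof we know is the original one. It imports a linear expansion of Tyler's estimator from [15] and a central limit theorem for spatial signs from [8], and then changes the normalization of the estimator. It obtains root-$n$ consistency of all sample eigenvalues by referring to an argument in [9]. Finally, it analyzes the whole matrix of sample eigenvectors block by block, through a cofactor formula.

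Our proof needs none of these steps. We work with the *inverse* of the estimator, standardized and scaled to have trace $p$. Tyler's equation then becomes the exact identity (7) below. This identity yields both the rate and the limiting law, with no preliminary consistency argument, Taylor expansion or convexity theory. The leading eigenvector is then obtained from its own eigenvalue equation, without any use of the other eigenvectors or eigenvalues. The probabilistic tools are the law of large numbers, the central limit theorem and the basic rules of weak convergence.

Several ingredients are borrowed. The asymptotic normality of Tyler's estimator is due to [15]; see [4, 5] for other approaches. The reduction to uniform directions is standard and is used, for instance, in [6, 7, 11]. The inverse matrix under a trace constraint is the parameter chosen in [11], where the likelihood is expanded to second order. The quadratic form whose positivity we exploit is, up to a constant, the geodesic Hessian of Tyler's objective function [2, 6]. Projecting an eigenvalue equation is a classical device of perturbation theory [3], and the continuous mapping argument for the last two regimes is that of [9, 10]. What we have not seen elsewhere is the use of (7) to get rate and limit together, and the resulting direct route to Theorem 1.

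Section 2 states the one fact we need about Tyler's estimator. Section 3 states the theorem and explains how its regimes arise. Section 4 spells out the bivariate case. Complete proofs are in the appendix.

We end with some notation. We write $\langle\mathbf B,\mathbf C\rangle:=\mathrm{tr}[\mathbf B'\mathbf C]$, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The unit sphere of $\mathbb R^p$ is $\mathcal S^{p-1}$, and $\boldsymbol\Pi:=\mathbf I_p-\boldsymbol\theta_1\boldsymbol\theta_1'$. A *leading* eigenvector is one that belongs to the largest eigenvalue. Square roots of matrices are symmetric, $\to_{\mathcal D}$ denotes weak convergence, and limits are taken as $n\to\infty$. Finally, $\mathcal H$ is the space of symmetric $p\times p$ matrices with trace zero, and $\mathbf Z$ is the centered Gaussian element of $\mathcal H$ such that

$$\mathrm{Var}\langle\mathbf B,\mathbf Z\rangle=2\Big(1+\frac2p\Big)\|\mathbf B\|^2\qquad\text{for all }\mathbf B\in\mathcal H.\tag{3}$$

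This is the matrix $\mathbf Z$ of [10]. There, the covariance of $\mathrm{vec}\,\mathbf Z$ is written $(1+\frac2p)(\mathbf I_{p^2}+\mathbf K_p-\frac2p\mathbf J_p)$, with $\mathbf K_p$ the commutation matrix and $\mathbf J_p=(\mathrm{vec}\,\mathbf I_p)(\mathrm{vec}\,\mathbf I_p)'$. The second factor is twice the orthogonal projection onto $\mathrm{vec}\,\mathcal H$, which gives (3).

## 2 The inverse of Tyler's estimator of shape

Tyler's estimator $\hat{\mathbf V}_n$ is the symmetric positive definite matrix with determinant one that satisfies

$$\frac pn\sum_{i=1}^n\frac{\mathbf X_{ni}\mathbf X_{ni}'}{\mathbf X_{ni}'\hat{\mathbf V}_n^{-1}\mathbf X_{ni}}=\hat{\mathbf V}_n.\tag{4}$$

It exists and is unique if, for $1\le k<p$, every $k$-dimensional subspace contains fewer than $nk/p$ observations (see [5]). In our model this holds almost surely for $n>p$. We use this fact only to know that $\hat{\mathbf V}_n$ is defined.

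Put

$$\mathbf U_{ni}:=\frac{\boldsymbol\Sigma_n^{-1/2}\mathbf X_{ni}}{\|\boldsymbol\Sigma_n^{-1/2}\mathbf X_{ni}\|},\qquad\mathbf A_n:=c_n\boldsymbol\Sigma_n^{1/2}\hat{\mathbf V}_n^{-1}\boldsymbol\Sigma_n^{1/2},\qquad\mathbf Z_n:=\sqrt n(\mathbf I_p-\mathbf A_n),$$

where the random scalar $c_n>0$ is chosen so that $\mathrm{tr}\,\mathbf A_n=p$. Thus $\mathbf Z_n\in\mathcal H$. By (1), the law of $\boldsymbol\Sigma_n^{-1/2}\mathbf X_{ni}$ is orthogonally invariant. Hence $\mathbf U_{n1},\dots,\mathbf U_{nn}$ are independent and uniform on $\mathcal S^{p-1}$, whatever $\boldsymbol\Sigma_n$ and $\phi_n$ may be.

**Proposition 1** *In the model of Section 1, let $\mathbf T_n:=n^{-1/2}\sum_{i=1}^n(\mathbf U_{ni}\mathbf U_{ni}'-\frac1p\mathbf I_p)$. Then*

$$\mathbf Z_n=(p+2)\mathbf T_n+o_{\rm P}(1)\to_{\mathcal D}\mathbf Z.$$

Up to inversion and normalization, this is Tyler's limit theorem for spherical data. We prove it from scratch, so that no part of the difficulty is left to a citation.

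## 3 Asymptotic behavior of Tyler's leading eigenvector

Let $\hat{\boldsymbol\theta}_{n1}$ be a leading unit eigenvector of $\hat{\mathbf V}_n$. As in [10], its sign is chosen so that $\boldsymbol\theta_1'\hat{\boldsymbol\theta}_{n1}\ge0$.

**Theorem 1 (Paindaveine and Verdebout [10])** *In the model of Section 1, the following statements hold for any unit vector $\boldsymbol\theta_1$, any $\xi>0$ and any sequence of generators $(\phi_n)$ putting no mass at the origin.*

*(i) If $\delta_n\equiv1$, then*

$$\sqrt n(\hat{\boldsymbol\theta}_{n1}-\boldsymbol\theta_1)\to_{\mathcal D}\mathcal N\Big(\mathbf 0,\frac{1+\xi}{\xi^2}\Big(1+\frac2p\Big)\boldsymbol\Pi\Big).$$

*Here $(1+\xi)/\xi^2=\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2$, where $\lambda_1>\lambda_2$ are the two distinct eigenvalues of the shape matrix.*

*(ii) If $\delta_n\to0$ and $\sqrt n\delta_n\to\infty$, then*

$$\sqrt n\delta_n(\hat{\boldsymbol\theta}_{n1}-\boldsymbol\theta_1)\to_{\mathcal D}\mathcal N\Big(\mathbf 0,\frac1{\xi^2}\Big(1+\frac2p\Big)\boldsymbol\Pi\Big).$$

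*(iii) If $\delta_n=1/\sqrt n$, then $\hat{\boldsymbol\theta}_{n1}$ converges weakly to the leading unit eigenvector of $\mathbf Z+\xi\boldsymbol\theta_1\boldsymbol\theta_1'$, signed in the same way. This eigenvector is almost surely unique.*

*(iv) If $\sqrt n\delta_n\to0$, then $\hat{\boldsymbol\theta}_{n1}$ is asymptotically uniform on $\mathcal S^{p-1}$ up to its sign. That is, $s\hat{\boldsymbol\theta}_{n1}$ converges weakly to the uniform law on $\mathcal S^{p-1}$ if $s$ is an independent fair sign, and $\hat{\boldsymbol\theta}_{n1}$ itself converges weakly to the uniform law on the hemisphere $\{\mathbf x\in\mathcal S^{p-1}:\boldsymbol\theta_1'\mathbf x\ge0\}$.*

Part (iv) is stated in [10] with the whole sphere and no mention of the sign. Since the sign convention confines $\hat{\boldsymbol\theta}_{n1}$ to a hemisphere, that statement has to be read up to sign, which we have made explicit.

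The four regimes come from a single formula. Since $\boldsymbol\Sigma_n^{-1}=\mathbf I_p-\frac{a_n}{1+a_n}\boldsymbol\theta_1\boldsymbol\theta_1'$, the definition of $\mathbf Z_n$ gives

$$\mathbf M_n:=\sqrt n\big(\mathbf I_p-c_n\hat{\mathbf V}_n^{-1}\big)=t_n\boldsymbol\theta_1\boldsymbol\theta_1'+\mathbf Y_n,\tag{5}$$

where

$$t_n:=\frac{\sqrt n\,a_n}{1+a_n}\qquad\text{and}\qquad\mathbf Y_n:=\boldsymbol\Sigma_n^{-1/2}\mathbf Z_n\boldsymbol\Sigma_n^{-1/2}.$$

The function $x\mapsto\sqrt n(1-c_n/x)$ is increasing on $(0,\infty)$, so $\hat{\boldsymbol\theta}_{n1}$ is a leading eigenvector of $\mathbf M_n$. The noise $\mathbf Y_n$ is $O_{\rm P}(1)$ by Proposition 1. The signal $t_n$ diverges in (i)–(ii), tends to $\xi$ in (iii), and tends to zero in (iv).

In regimes (i)–(ii), the proof also recovers the Bahadur representation obtained in [10]. Indeed, (10) below and Proposition 1 give

$$\frac{\sqrt n\,a_n}{\sqrt{1+a_n}}(\hat{\boldsymbol\theta}_{n1}-\boldsymbol\theta_1)=\frac{p+2}{\sqrt n}\sum_{i=1}^n(\boldsymbol\theta_1'\mathbf U_{ni})\boldsymbol\Pi\mathbf U_{ni}+o_{\rm P}(1).$$

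## 4 Bivariate illustration

Take $p=2$, $\xi=2$ and $\boldsymbol\theta_1=(1,0)'$, as in the simulations of [10]. In regimes (i) and (ii), the rescaled second coordinate of $\hat{\boldsymbol\theta}_{n1}$ has limiting variance $3/2$ and $1/2$, respectively. For the other two regimes, (3) gives

$$\mathbf Z=\sqrt2\begin{pmatrix}G_1&G_2\\G_2&-G_1\end{pmatrix},$$

with $G_1,G_2$ independent standard normal variables. The leading unit eigenvector of $\mathbf Z+t\boldsymbol\theta_1\boldsymbol\theta_1'$ is therefore $(\cos\alpha,\sin\alpha)'$, where $2\alpha\in(-\pi,\pi)$ is the polar angle of $(G_1+t/\sqrt8,\,G_2)$. Regime (iii) corresponds to $t=2$. Regime (iv) corresponds to $t=0$, and then $\sin\alpha$ has density $1/(\pi\sqrt{1-x^2})$ on $(-1,1)$. In both cases the law of $\sin\alpha$ is symmetric, so the histograms of this coordinate in [10] are not affected by the sign convention.

## Appendix

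**Proof of Proposition 1.** Write $\mathbf U_i$ for $\mathbf U_{ni}$. Their common law does not depend on $n$, so the usual limit theorems for i.i.d. variables apply. We use the standard moments of the uniform law on the sphere:

$$\mathrm E[\mathbf U_i\mathbf U_i']=\frac1p\mathbf I_p,\qquad\mathrm E[(\mathbf U_i'\mathbf B\mathbf U_i)\mathbf U_i\mathbf U_i']=\frac{2\mathbf B}{p(p+2)}\quad(\mathbf B\in\mathcal H).\tag{6}$$

(These are the corresponding moments $\mathbf I_p$ and $2\mathbf B$ of a standard normal vector $\mathbf G$, divided by $\mathrm E\|\mathbf G\|^2=p$ and $\mathrm E\|\mathbf G\|^4=p(p+2)$.) For $\mathbf B\in\mathcal H$, the variable $\langle\mathbf B,\mathbf U_i\mathbf U_i'-\frac1p\mathbf I_p\rangle=\mathbf U_i'\mathbf B\mathbf U_i$ thus has mean zero and variance $2\|\mathbf B\|^2/(p(p+2))$. The central limit theorem in $\mathcal H$ gives $(p+2)\mathbf T_n\to_{\mathcal D}\mathbf Z$.

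*The identity.* Let $w_i:=\mathbf U_i'\mathbf A_n\mathbf U_i$, and define the linear maps

$$L_i(\mathbf B):=(\mathbf I_p-\mathbf U_i\mathbf U_i')\,\mathbf B\,\mathbf U_i\mathbf U_i'.$$

Multiplying (4) by $\boldsymbol\Sigma_n^{1/2}\hat{\mathbf V}_n^{-1}$ on the left and by $\boldsymbol\Sigma_n^{-1/2}$ on the right gives

$$\frac1n\sum_{i=1}^n\frac{\mathbf A_n\mathbf U_i\mathbf U_i'}{w_i}=\frac1p\mathbf I_p.$$

Since $L_i(\mathbf I_p)=\mathbf 0$, we have $L_i(\mathbf Z_n)=-\sqrt nL_i(\mathbf A_n)=\sqrt n\,(w_i\mathbf U_i\mathbf U_i'-\mathbf A_n\mathbf U_i\mathbf U_i')$. Dividing by $w_i$ and averaging, we obtain the exact identity

$$\frac1n\sum_{i=1}^n\frac{L_i(\mathbf Z_n)}{w_i}=\mathbf T_n.\tag{7}$$

By (6), $\mathrm E[L_i(\mathbf B)]=\frac1p\mathbf B-\frac2{p(p+2)}\mathbf B=\frac1{p+2}\mathbf B$ for every fixed $\mathbf B\in\mathcal H$. The law of large numbers, applied to each element of a basis of $\mathcal H$, then shows that

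$$\varepsilon_n:=\sup_{\mathbf B\in\mathcal H,\ \|\mathbf B\|=1}\bigg\|\frac1n\sum_{i=1}^nL_i(\mathbf B)-\frac{\mathbf B}{p+2}\bigg\|=o_{\rm P}(1).\tag{8}$$

*The rate.* We have $\langle\mathbf Z_n,L_i(\mathbf Z_n)\rangle=\|(\mathbf I_p-\mathbf U_i\mathbf U_i')\mathbf Z_n\mathbf U_i\|^2\ge0$. Also $0<w_i\le\mathrm{tr}\,\mathbf A_n=p$, because $\mathbf A_n$ is positive definite. Taking the inner product of (7) with $\mathbf Z_n$ therefore gives

$$\|\mathbf Z_n\|\,\|\mathbf T_n\|\ \ge\ \frac1p\Big\langle\mathbf Z_n,\frac1n\sum_{i=1}^nL_i(\mathbf Z_n)\Big\rangle\ \ge\ \frac1p\Big(\frac1{p+2}-\varepsilon_n\Big)\|\mathbf Z_n\|^2.$$

As $\mathbf T_n=O_{\rm P}(1)$ and $\varepsilon_n=o_{\rm P}(1)$, it follows that $\mathbf Z_n=O_{\rm P}(1)$.

*The limit.* Since $w_i=1-\mathbf U_i'\mathbf Z_n\mathbf U_i/\sqrt n$, we now have $\max_i|w_i-1|\le\|\mathbf Z_n\|/\sqrt n=o_{\rm P}(1)$. From (7), (8) and $\|L_i(\mathbf Z_n)\|\le\|\mathbf Z_n\|$, we conclude that

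$$\Big\|\mathbf T_n-\frac{\mathbf Z_n}{p+2}\Big\|\le\Big(\max_i\big|w_i^{-1}-1\big|+\varepsilon_n\Big)\|\mathbf Z_n\|=o_{\rm P}(1).\qquad\square$$

Parts (iii)–(iv) of the theorem use the continuous mapping theorem. The next lemma checks its hypothesis by means of the usual criterion for a cyclic vector.

**Lemma 1** *Let $\mathcal O$ be the open set of symmetric $p\times p$ matrices $\mathbf B$ such that $D(\mathbf B):=\det(\boldsymbol\theta_1,\mathbf B\boldsymbol\theta_1,\dots,\mathbf B^{p-1}\boldsymbol\theta_1)\ne0$.*

*(a) Each $\mathbf B\in\mathcal O$ has exactly one leading unit eigenvector $\mathbf v(\mathbf B)$ with $\boldsymbol\theta_1'\mathbf v(\mathbf B)\ge0$, and $\mathbf v$ is continuous on $\mathcal O$.*

*(b) For every real $t$, the matrix $\mathbf Z+t\boldsymbol\theta_1\boldsymbol\theta_1'$ belongs to $\mathcal O$ almost surely.*

**Proof of Lemma 1.** (a) An eigenvector of $\mathbf B$ orthogonal to $\boldsymbol\theta_1$ would be orthogonal to every $\mathbf B^k\boldsymbol\theta_1$, which is impossible if $D(\mathbf B)\ne0$. So each eigenspace is a line that is not orthogonal to $\boldsymbol\theta_1$, and $\mathbf v(\mathbf B)$ is unique. If $\mathbf B_k\to\mathbf B$ in $\mathcal O$, every limit point of $\mathbf v(\mathbf B_k)$ maximizes $\mathbf x'\mathbf B\mathbf x$ over $\mathcal S^{p-1}$ and satisfies $\boldsymbol\theta_1'\mathbf x\ge0$, hence equals $\mathbf v(\mathbf B)$.

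(b) This matrix has a density on the affine space of symmetric matrices with trace $t$. It is therefore enough that the polynomial $D$ does not vanish identically on that space. Choose an orthonormal basis in which no coordinate of $\boldsymbol\theta_1$ is zero, and let $\mathbf B$ be diagonal in this basis, with distinct entries summing to $t$. Then $D(\mathbf B)$ is a nonzero multiple of a nonzero Vandermonde determinant. $\square$

**Proof of Theorem 1.** Recall from (5) that $\hat{\boldsymbol\theta}_{n1}$ is a leading eigenvector of $\mathbf M_n=t_n\boldsymbol\theta_1\boldsymbol\theta_1'+\mathbf Y_n$. By Proposition 1, $\|\mathbf Y_n\|\le\|\mathbf Z_n\|=O_{\rm P}(1)$.

(i)–(ii) Here $t_n\to\infty$. The largest eigenvalue $\rho_n=\max_{\|\mathbf x\|=1}\mathbf x'\mathbf M_n\mathbf x$ satisfies $|\rho_n-t_n|\le\|\mathbf Y_n\|$, so $\rho_n/t_n=1+o_{\rm P}(1)$. Applying $\boldsymbol\Pi$ to the equation $\rho_n\hat{\boldsymbol\theta}_{n1}=\mathbf M_n\hat{\boldsymbol\theta}_{n1}$ removes the spike:

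$$\rho_n\boldsymbol\Pi\hat{\boldsymbol\theta}_{n1}=\boldsymbol\Pi\mathbf Y_n\hat{\boldsymbol\theta}_{n1}.\tag{9}$$

Thus $\boldsymbol\Pi\hat{\boldsymbol\theta}_{n1}=O_{\rm P}(1/t_n)$. Since $0\le\boldsymbol\theta_1'\hat{\boldsymbol\theta}_{n1}\le1$,

$$\|\hat{\boldsymbol\theta}_{n1}-\boldsymbol\theta_1-\boldsymbol\Pi\hat{\boldsymbol\theta}_{n1}\|=1-\boldsymbol\theta_1'\hat{\boldsymbol\theta}_{n1}\le1-(\boldsymbol\theta_1'\hat{\boldsymbol\theta}_{n1})^2=\|\boldsymbol\Pi\hat{\boldsymbol\theta}_{n1}\|^2=O_{\rm P}(1/t_n^2).$$

In particular $\hat{\boldsymbol\theta}_{n1}=\boldsymbol\theta_1+o_{\rm P}(1)$, and (9) yields

$$t_n(\hat{\boldsymbol\theta}_{n1}-\boldsymbol\theta_1)=t_n\boldsymbol\Pi\hat{\boldsymbol\theta}_{n1}+o_{\rm P}(1)=\boldsymbol\Pi\mathbf Y_n\boldsymbol\theta_1+o_{\rm P}(1).$$

By (2), $\boldsymbol\Pi\boldsymbol\Sigma_n^{-1/2}=\boldsymbol\Pi$ and $\boldsymbol\Sigma_n^{-1/2}\boldsymbol\theta_1=\boldsymbol\theta_1/\sqrt{1+a_n}$. Multiplying by the bounded factor $\sqrt{1+a_n}$, we get

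$$\frac{\sqrt n\,a_n}{\sqrt{1+a_n}}(\hat{\boldsymbol\theta}_{n1}-\boldsymbol\theta_1)=\boldsymbol\Pi\mathbf Z_n\boldsymbol\theta_1+o_{\rm P}(1)\to_{\mathcal D}\boldsymbol\Pi\mathbf Z\boldsymbol\theta_1.\tag{10}$$

For $\mathbf u\perp\boldsymbol\theta_1$, we have $\mathbf u'\mathbf Z\boldsymbol\theta_1=\langle\mathbf B,\mathbf Z\rangle$ with $\mathbf B=\frac12(\mathbf u\boldsymbol\theta_1'+\boldsymbol\theta_1\mathbf u')\in\mathcal H$ and $\|\mathbf B\|^2=\frac12\|\mathbf u\|^2$. By (3), the limit in (10) is therefore $\mathcal N(\mathbf 0,(1+\frac2p)\boldsymbol\Pi)$. Taking $a_n=\xi$ gives (i), where the second form of the variance follows from $\lambda_1/\lambda_2=1+\xi$. Taking $a_n=\delta_n\xi\to0$ gives (ii).

(iii)–(iv) Here $\boldsymbol\Sigma_n\to\mathbf I_p$ and $t_n\to t$, with $t=\xi$ in (iii) and $t=0$ in (iv). Hence $\mathbf M_n\to_{\mathcal D}\mathbf Z+t\boldsymbol\theta_1\boldsymbol\theta_1'$. By Lemma 1, this limit lies almost surely in the open set $\mathcal O$, so $\hat{\boldsymbol\theta}_{n1}=\mathbf v(\mathbf M_n)$ with probability tending to one. The continuous mapping theorem gives

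$$\hat{\boldsymbol\theta}_{n1}\to_{\mathcal D}\mathbf v(\mathbf Z+t\boldsymbol\theta_1\boldsymbol\theta_1'),$$

which proves (iii).

For (iv), let $\mathbf Q$ be any orthogonal matrix. By (3), $\mathbf Q\mathbf Z\mathbf Q'$ has the same law as $\mathbf Z$, and $\mathbf v(\mathbf Q\mathbf Z\mathbf Q')=\pm\mathbf Q\mathbf v(\mathbf Z)$ almost surely. If $s$ is an independent fair sign, the law of $s\mathbf v(\mathbf Z)$ is thus orthogonally invariant, that is, uniform on $\mathcal S^{p-1}$. Its representative $\mathbf v(\mathbf Z)$ in the hemisphere is then uniform on that hemisphere. $\square$

## References

1. Anderson, T.W.: Asymptotic theory for principal component analysis. Ann. Math. Statist. **34**, 122–148 (1963)
2. Auderset, C., Mazza, C., Ruh, E.A.: Angular Gaussian and Cauchy estimation. J. Multivariate Anal. **93**, 180–197 (2005)
3. Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. **7**, 1–46 (1970)
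4. Dümbgen, L.: On Tyler's M-functional of scatter in high dimension. Ann. Inst. Statist. Math. **50**, 471–491 (1998)
5. Dümbgen, L., Pauly, M., Schweizer, T.: M-functionals of multivariate scatter. Stat. Surv. **9**, 32–105 (2015)
6. Franks, C., Moitra, A.: Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071 (2020)
7. Lau, L.C., Ramachandran, A.: Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751 (2025)
8. Paindaveine, D., Remy, J., Verdebout, T.: Sign tests for weak principal directions. Bernoulli **26**, 2987–3016 (2020)
9. Paindaveine, D., Remy, J., Verdebout, T.: Testing for principal component directions under weak identifiability. Ann. Statist. **48**, 324–345 (2020)
10. Paindaveine, D., Verdebout, T.: On the asymptotic behavior of the leading eigenvector of Tyler's shape estimator under weak identifiability. In: Yi, M., Nordhausen, K. (eds.) Robust and Multivariate Statistical Methods: Festschrift in Honor of David E. Tyler. Springer (2023)
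11. Soloveychik, I., Wiesel, A.: Performance analysis of Tyler's covariance estimator. IEEE Trans. Signal Process. **63**, 418–426 (2015)
12. Tsukuda, K., Matsuura, S.: Hybrid principal component analysis in multivariate allometric regression. arXiv:2606.30994 (2026)
13. Tyler, D.E.: Asymptotic inference for eigenvectors. Ann. Statist. **9**, 725–736 (1981)
14. Tyler, D.E.: The asymptotic distribution of principal component roots under local alternatives to multiple roots. Ann. Statist. **11**, 1232–1242 (1983)
15. Tyler, D.E.: A distribution-free M-estimator of multivariate scatter. Ann. Statist. **15**, 234–251 (1987)
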